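\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}}
\newcommand{\step}[1]{\smallskip\underline{Step #1.}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf Hidden convexity and computational complexity in the optimal control of dynamic flux balance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize ethanol in a fed-batch reactor described by dynamic flux balance analysis, for an arbitrary metabolic network without maintenance flux and any number of substrates. Both the feeding rates and the bounds on the fluxes of the cell are controls. Suppose that the volume is constant, that the uptake laws are concave, and that ethanol slows metabolism by one common factor with convex square root. We show that a change of time then turns the problem exactly into a one-parameter family of convex problems. For Michaelis--Menten uptake and a polynomial inhibition factor, we deduce a fully polynomial approximation scheme for the global optimum, given an a priori bound on growth and inhibition. The number of fermentation stages it uses depends only on this bound and on the accuracy. With growing volume and substrate-specific hyperbolic inhibition, the method remains polynomial when the accuracy and the a priori bounds are fixed. Unless $\mathsf P=\mathsf{NP}$, this last case has no fully polynomial scheme, and the problem in which only the feed is controlled cannot be approximated in polynomial time within any factor, even with one substrate.
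\end{abstract}

\section{Introduction}

A culture that makes ethanol must divide limited time and limited sugar between building cells and making product. Dynamic flux balance analysis \cite{dfba} describes this compromise at the scale of a whole genome. Differential equations govern the amounts of biomass, substrates and ethanol, and the specific fluxes that drive them lie in a polytope determined by the metabolic network. The two levels interact through kinetic laws, usually of Michaelis--Menten type, which limit uptake in terms of concentrations. Such models have been used to design feeding and aeration policies for yeast \cite{hh,hhm}.

Ghezzi and Piccoli \cite{gp} formulated the choice of feeding rates in this model as an optimal control problem. They worked in a region where the solution of the cellular linear program is affine in the uptakes, and used the Maximum Principle to obtain bang-bang properties and to study singular arcs. Their stated motivation was to reduce the problem to finite dimension and to compute reliably. They also observed that the model can accommodate intracellular controls, acting on the constraints of the linear program. The problem for a complete network, with or without such controls, was left open.

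Problems with intracellular controls are usually treated by transcription into a nonconvex program, see \cite{gadkar,scott,gotsmy}. The closest to ours is that of St.~John, Crowley and Bomble \cite{sjcb}, who let all fluxes vary in order to estimate the maximal theoretical productivity. They enumerate elementary flux modes and then apply a local solver, which gives no bound on the distance to the global optimum. The difficulty is that the total uptake capacity, $xg/(k+g)$ for biomass $x$ and substrate $g$, is not concave in $(x,g)$. For this reason, the convex relaxations of Taylor, Rapaport and Dochain \cite{trd} cover this law only when biomass is prescribed. In biofuel production, however, the amount of biomass is one of the main decisions.

In this paper we ask when the global optimum can be computed efficiently. We first consider the \emph{joint problem}, where feeding and intracellular controls are both available. At constant volume, and for a class of inhibition laws, we prove that a single scalar accounts for all of its nonconvexity (Theorem~\ref{t:conv}). In the absence of inhibition, this scalar is the time integral of the biomass.

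We then reduce the problem to finite dimension, with no information on the regularity of optimal controls (Theorem~\ref{t:main}). A fraction $1-\eps$ of the optimum is always reached with one switch per feed and finitely many stages of constant fluxes. The number of stages is bounded in terms of $\eps$ and of the total growth, dilution and inhibition. It does not otherwise depend on the network, on the number of substrates or on the kinetic constants. This makes it possible to avoid a grid on the state space, whose size would be exponential in the number of substrates. For Michaelis--Menten laws and a polynomial inhibition factor, the stages are found by linear programming, in fully polynomial time in the setting of Theorem~\ref{t:conv}. The growing volume and the hyperbolic ethanol inhibition of \cite{gp} are also covered, at a cost that is polynomial for fixed accuracy and fixed a priori bounds. As in the last part of the main theorem of \cite{gp}, no substrate represses the uptake of another.

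Finally, we show that the main restrictions cannot be removed unless $\mathsf P=\mathsf{NP}$ (Theorems~\ref{t:single} and~\ref{t:multi}). In particular, the single-input feeding problem of \cite{gp}, with the network as input, cannot be approximated within any factor. Adding intracellular controls therefore makes the problem easier.

Several ideas come from elsewhere. Integrated biomass is a classical variable in fermentation kinetics. Convexification by a change of independent variable appears in path tracking \cite{versch}, and lossless relaxation of an equality in powered descent \cite{ap}. Averaging a solution over time windows to fit it to a grid is used for network flows in \cite{fs}. The encoding of a Boolean formula in the digits of one parameter of a linear program is taken from Sugishita and Carvalho \cite{sc}.

Section~\ref{s:model} describes the model. Section~\ref{s:joint} contains the convexity theorem and the finite-dimensional reduction, and Section~\ref{s:hard} the hardness results. Section~\ref{s:concl} discusses the scope of the results.

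\section{Problem formulation}\label{s:model}

The network has $n$ fluxes, which lie in the polytope
$$
K=\{v\in\R^n\mid Sv=0,\ 0\le v\le\tilde v\},
$$
where $S$ is the stoichiometric matrix. As in \cite{gp}, there is no maintenance requirement, so that $0\in K$. The fluxes $v_1,\dots,v_m$ are the uptakes of $m$ substrates, $v_e$ is the ethanol flux, and the growth rate is $\la w,v\ra$ with $w\in[0,1]^n$. Inequalities between vectors are meant componentwise.

The volume is $V(t)=V_0+Ft$, with $V_0>0$ and $F\ge0$. The total amounts $g_i$ of substrates, $p$ of ethanol and $x$ of biomass satisfy
\begin{equation}\label{ode}
\dot g_i=F_iu_i-v_ix,\qquad \dot p=v_ex,\qquad \dot x=\la w,v\ra x
\end{equation}
on $[0,t_f]$, where $F_i\ge0$, $g_i(0)=g_i^0\ge0$, $p(0)=0$ and $x(0)=x^0>0$. The feeding rates are measurable and satisfy
\begin{equation}\label{budget}
u(t)\in[0,1]^m,\qquad \sum_i\int_0^{t_f}u_i\,dt\le\bar u.
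\end{equation}
The uptake capacity for substrate $i$ is
$$
r_i(g_i,p,V)=\frac{\rho_i(g_i/V)}{1+\gamma_ip/V},\qquad \gamma_i\ge0,
$$
and we set $\gamma=\max_i\gamma_i$. We also allow ethanol to slow the whole metabolism by a factor $W(p)$. The following hypotheses hold throughout.
\begin{itemize}
\item[(H1)] Each $\rho_i:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and $\rho_i(0)=0$.
\item[(H2)] $W:[0,\infty)\to[1,\infty)$ is nondecreasing, $W(0)=1$, and $\sqrt W$ is convex.
\end{itemize}
The kinetics of \cite{gp} without preferred substrate correspond to $m=3$, $W\equiv1$ and the Michaelis--Menten laws $\rho_i(G)=v_i^{\max}G/(k_i+G)$. Hypothesis (H2) also allows the exponential law $W=\ee^{cp}$ of \cite{aiba} and the Hill laws $W=1+cp^d$ with $d\ge2$.

In the \emph{feeding problem} of \cite{gp}, $W\equiv1$ and $u$ is the only control. The cell maximizes $\la w,v\ra$ over the $v\in K$ such that $v_i=r_i$ for all $i$, and it maximizes $v_e$ among the solutions. The aim is to maximize $p(t_f)$.

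In the \emph{joint problem}, a \emph{process} is a measurable pair $(u,v)$ which satisfies \eqref{budget} and for which the solution of \eqref{ode} satisfies
\begin{equation}\label{adm}
g_i\ge0,\qquad W(p)\,v\in K,\qquad W(p)\,v_i\le r_i(g_i,p,V)\qquad\text{a.e.}
\end{equation}
We denote by $p^*$ the supremum of $p(t_f)$ over all processes. This formulation is compatible with a cell that maximizes growth. If its uptakes are lowered to $v_1,\dots,v_m$, and its growth rate and ethanol flux are capped at $\la w,v\ra$ and $v_e$, then its linear program returns exactly these values. Additional feed never violates \eqref{adm}, so for $\bar u\le mt_f$ one may equally require that the whole budget be spent, as in \cite{gp}.

It is convenient to use the cumulative quantities $\xi(t)=\int_0^tvx\,ds\in\R^n$, called \emph{extents}, and $f(t)=\int_0^tu\,ds$. They are nondecreasing and determine the state:
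$$
x=X(\xi):=x^0+\la w,\xi\ra,\qquad p=\xi_e,\qquad g_i=g_i^0+F_if_i-\xi_i.
$$
Besides monotonicity and concavity, we use only the following properties of the kinetics.

\begin{proposition}\label{p:kin}
The function $(p,x)\mapsto W(p)/x$ is convex for $p\ge0$, $x>0$. Moreover, for $c\ge1$ and $V,V'\ge V_0$:
\begin{itemize}
\item[(a)] $r_i(g,p,V)\le c\,r_i(g/c,p,V)$;
\item[(b)] if $1/c\le V'/V\le c$, then $r_i(g,p,V')\le c\,r_i(g,p,V)$;
\item[(c)] if $V_0+\gamma p\le c(V_0+\gamma p')$, then $r_i(g,p',V)\le c\,r_i(g,p,V)$.
\end{itemize}
\end{proposition}

\pf{Proof} The function $z^2/x$ is convex and nondecreasing in $z\ge0$, and we compose it with $z=\sqrt{W(p)}$. Item (a) follows from (H1). If $V$ is multiplied by a number in $[1,c]$, then $\rho_i(g/V)$ is multiplied by a number in $[1/c,1]$ and $(1+\gamma_ip/V)^{-1}$ by a number in $[1,c]$. This gives (b). For (c) we may assume $\gamma>0$. We write $V+\gamma_ip=(V-\theta V_0)+\theta(V_0+\gamma p)$ with $\theta=\gamma_i/\gamma\le1$, and obtain $V+\gamma_ip\le c(V+\gamma_ip')$. \fin

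\section{Analysis of the joint problem}\label{s:joint}

\subsection{Convexity}

We measure the progress of a process by
\begin{equation}\label{clock}
\tau(t)=\int_0^t\frac{x}{W(p)}\,ds,
\end{equation}
and call $\tau(t_f)$ its \emph{exposure}. From now on a prime denotes $d/d\tau$. Any inequality involving an uptake law includes the requirement that its argument be nonnegative.

For $\sigma>0$, let ${\cal C}_\sigma$ be the set of absolutely continuous curves $(\xi,f,t):[0,\sigma]\to\R^n\times\R^m\times\R$ which start at the origin, satisfy $t(\sigma)=t_f$ and $\sum_if_i(\sigma)\le\bar u$, and are such that, almost everywhere,
\begin{equation}\label{cs}
\xi'\in K,\qquad \xi_i'\le\rho_i\Big(\frac{g_i^0+F_if_i-\xi_i}{V_0}\Big),\qquad 0\le f_i'\le t',\qquad t'\ge\frac{W(\xi_e)}{X(\xi)}.
\end{equation}

\begin{theorem}\label{t:conv}
Assume (H1), (H2) and $F=\gamma=0$. Then every set ${\cal C}_\sigma$ is convex, and the processes are exactly the curves of $\bigcup_\sigma{\cal C}_\sigma$ reparametrized by $t$. In particular,
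$$
p^*=\sup_{\sigma>0}\ \sup_{{\cal C}_\sigma}\ \xi_e(\sigma).
$$
A process that is locally optimal for the uniform distance on $(\xi,f)$ produces at least as much ethanol as every process with the same exposure.
\end{theorem}

The new clock removes biomass from all the metabolic constraints. Biomass enters only the elapsed time, through the convex function $W/X$.

\pf{Proof} The constraints \eqref{cs} are convex by (H1) and Proposition~\ref{p:kin}. For a process of exposure $\sigma$, the map \eqref{clock} is a $C^1$ diffeomorphism onto $[0,\sigma]$. In the new variable we have $\xi'=Wv$, $t'=W/X$ and $f'=ut'$, so we obtain a curve of ${\cal C}_\sigma$.

Conversely, take a curve of ${\cal C}_\sigma$. Since $K$ is bounded, $t'\ge c$ for some $c>0$ depending only on $\sigma$ and on the data. Thus $t$ has a Lipschitz inverse. As functions of $t$, the maps $\xi$ and $f$ are absolutely continuous, and they correspond through \eqref{ode} to $u=f'/t'$ and $v=\xi'/(t'X)$. We have $Wv=\theta\xi'$ with $\theta=W/(t'X)\in(0,1]$. Since $K$ is convex and contains $0$, conditions \eqref{adm} hold.

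Finally, consider two processes with the same exposure $\sigma$, the second producing more ethanol than the first, and join them by a segment in ${\cal C}_\sigma$. The final ethanol is affine along the segment. Near the first endpoint the functions $t(\cdot)$ converge uniformly, and so do their inverses, because $t'\ge c$. Hence the first process is a uniform limit of strictly better ones. \fin

\begin{remark}\rm
The scalar $\sigma$ cannot be dropped, in the sense that the set of all final extents need not be convex. Take four fluxes $z_j\ge0$ with $\sum z_j\le1$, growth rate $z_1+z_2$ and a single uptake $z_1+z_3$. Let $\rho(G)=G$, $W\equiv1$, $V_0=g^0=x^0=1$, $\bar u=0$ and $t_f=6$.

For $y$ near $2$ and $s\in\{0,1/2\}$, grow at rate $1$ until $x=y$, giving $z_1$ the extent $s$. Then use $z_3=g$ and $z_4=1-g$. Set $\psi(y)=y(6-\log y)$. At the end the four extents add up to $y-1+\psi(y)$, and $g=(1-s)\ee^{-\psi(y)}$.

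Suppose that a process reaches the midpoint of the outcomes for $(y,s)=(2+\delta,0)$ and $(2-\delta,1/2)$, with $\delta>0$ small. Its exposure is at least the sum of the four extents, and $x\le\min(\ee^t,2)$. Hence
$$
\psi(2)-\delta^2/4+o(\delta^2)\le\sigma-1\le\psi(2).
$$
Its final substrate is $(3/4-\Delta)\ee^{-\psi(2)}$, with $\Delta=(5-\log2)\delta/4+O(\delta^2)$. Since $g'\ge-g$, we have $g\le3/4-\Delta$ at $\tau=1$. The extent of $z_1$ is at most $1/4$, so by then that of $z_3$ is at least $\Delta$. Therefore $x\le1+\tau$ for $\tau\le1$, and $x\le\min(2,1+\tau-\Delta)$ afterwards. This gives
$$
t_f=\int_0^\sigma\frac{d\tau}x\ge\log2+\frac{\sigma-1}2+\frac{\Delta^2}8\ge6+\frac{\Delta^2-\delta^2}8+o(\delta^2)>6,
$$
a contradiction.
\end{remark}

\subsection{Reduction to finitely many stages}

We now allow $F\ge0$ and $\gamma\ge0$. Let $R\ge2$ and $D\ge1$ be such that every process satisfies
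\begin{equation}\label{RD}
x(t_f)\le Rx^0,\qquad W(p(t_f))\le R,\qquad V(t_f)+\gamma p(t_f)\le DV_0.
\end{equation}
When $F=\gamma=0$ we take $D=1$.

\begin{theorem}\label{t:main}
Assume (H1), (H2) and \eqref{RD}. Let $0<\eps<1$ and $\Lambda=\eps^{-1}\log R$. There is an absolute constant $C$ such that the following holds with
$$
N=C\Lambda^2\,(1+\Lambda\log D)\,\log(RD/\eps).
$$
\begin{itemize}
\item[(i)] There is a process with $p(t_f)\ge(1-\eps)p^*$ in which each $u_i$ equals $1$ on an initial interval and $0$ afterwards, and $v$ is piecewise constant with at most $N$ pieces.
\item[(ii)] Suppose that the $\rho_i$ are Michaelis--Menten laws, that $W$ is a polynomial given by its list of nonnegative coefficients, and that all data, including $R$ and $D$, are rational. Then such a process, together with a number $U\ge p^*$ such that $p(t_f)\ge(1-\eps)U$, is obtained by solving at most $N^{C(1+\Lambda\log D)}$ linear programs. Each has size polynomial in $N$ and in the binary length of the data.
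\item[(iii)] If in addition $F=\gamma=0$, then $N$ programs suffice, and the running time is polynomial in $1/\eps$ and in the length of the data.
\end{itemize}
\end{theorem}

Suitable bounds $R$ and $D$ are easy to find if the stoichiometry forbids growth without uptake. One maximizes $X(\xi)$ subject to $S\xi=0$, $\xi\ge0$ and $\xi_i\le g_i^0+F_it_f$, and then uses $p(t_f)\le\tilde v_et_fx(t_f)$. The resulting numbers have polynomial length.

The uptake laws may be arbitrarily steep, so a Gronwall estimate cannot give (i). We use convexity instead, to average a process with its own future until its extents change slowly from one cell of a grid to the next.

Fix $0<\eta\le1/25$ and set
$$
a=1+\eta,\qquad q=1+\eta^2/a.
$$
For $b\in[0,\infty)^m$, let $A_i(t)=g_i^0+F_i\min(t,b_i)$. This is the supply obtained by feeding at full rate on $[0,b_i]$. Let $\phi_1,\dots,\phi_m$ be functions satisfying (H1). We say that $(\xi,t)\to(\xi^+,t^+)$ is a \emph{step of size} $h\ge0$ if
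\begin{equation}\label{step}
\xi^+-\xi\in hK,\qquad \xi_i^+-\xi_i\le h\,\phi_i\big(A_i(t)-\xi_i^+\big),\qquad t^+-t\ge h\,\frac{W(\xi_e^+)}{X(\xi)}.
\end{equation}
Each quantity is evaluated at the less favorable end of the step. These conditions are convex in $(\xi,t,\xi^+,t^+,b)$. They remain true if $t^+$ is increased, or if both times are increased by the same amount.

\begin{lemma}\label{l:smooth}
Let $(\xi,t)$ be an absolutely continuous curve on $[0,\sigma]$, $\sigma>0$, from $(\xi^{\rm in},t^{\rm in})\ge0$ to $(\xi^{\rm out},t^{\rm out})$. Assume that $W(\xi_e^{\rm out})\le R$ and that, almost everywhere,
\begin{equation}\label{curve}
\xi'\in K,\qquad \xi_i'\le\phi_i(A_i(t)-\xi_i),\qquad t'\ge W(\xi_e)/X(\xi).
\end{equation}
Given $h_*>0$, let $M\ge0$ be the least integer such that $H_M:=\sum_{|k|\le M}h_*q^{M-|k|}\ge\sigma$. Set
$$
h_k=h_*q^{M-|k|}\quad(k\in\mathbb Z),\qquad \zeta=\frac{2aRh_*}{\eta^2x^0}.
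$$
Then $(\xi^{\rm in}/a,\ a^4t^{\rm in})$ is joined to $(\xi^{\rm out}/a,\ a^4t^{\rm out}+3\zeta)$ by a chain of $2M+2$ steps, of sizes
\begin{equation}\label{sizes}
0,\quad ah_*/\eta,\quad h_{-M+1},\ \dots,\ h_M.
\end{equation}
\end{lemma}

\pf{Proof} We sample the curve, average the samples, and merge the resulting infinite tail into one step.

\step{1} For $M\ge1$ we have $H_M=qH_{M-1}+2h_*$, so in all cases $H_M\le a\sigma+2h_*$. Extend the curve to the length $\max(\sigma,H_M/a)$ by setting $\xi'=0$ and $t'=R/x^0$. This preserves \eqref{curve} and increases the final time by at most $2Rh_*/x^0=\eta^2\zeta/a$.

Divide the new interval into consecutive cells, indexed by $|k|\le M$, with lengths proportional to $h_k$. Cell $k$ has length between $h_k/a$ and $h_k$. Let $(\xi^k,t^k)$ be the value of the curve at its right end. Extend this sequence to $k<-M$ by the initial point and to $k>M$ by the final point. Define
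$$
s^k=at^k+\frac R{x^0}\sum_{j\le k,\ |j|>M}h_j.
$$
Since $(R/x^0)\sum_{|j|>M}h_j=\zeta$, we have
\begin{equation}\label{srange}
at^{\rm in}\le s^k\le at^{\rm out}+(1+\eta^2)\zeta.
\end{equation}
Write $\Delta\xi^k=\xi^k-\xi^{k-1}$, and similarly for other sequences. For all $k\in\mathbb Z$,
\begin{equation}\label{opt}
\Delta\xi^k\in h_kK,\qquad \Delta\xi_i^k\le h_k\phi_i\big(A_i(s^k)-\xi_i^{k-1}\big),\qquad \Delta s^k\ge h_k\frac{W(\xi_e^{k-1})}{X(\xi^k)}.
\end{equation}
For $|k|\le M$ this follows by integrating \eqref{curve} and using monotonicity. For $|k|>M$ it follows from $\Delta\xi^k=0$ and $W/X\le R/x^0$. In contrast with \eqref{step}, each quantity is here evaluated at the more favorable end.

\step{2} For $l\ge0$ let
$$
\lambda_l=\eta a^{-l-1},\qquad \nu_l=\lambda_lq^l/a.
$$
Since $a-q=\eta/a$, both sequences sum to $1$. They are geometric distributions with ratios $1/a$ and $q/a$. Hence a bounded nondecreasing sequence has a mean under $\nu$ at least as large as under $\lambda$. Set
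$$
\bar\xi^k=\sum_{l\ge0}\lambda_l\xi^{k+l},\qquad \bar s^k=\sum_{l\ge0}\nu_ls^{k+l},\qquad \hat\xi^k=\bar\xi^k/a,\qquad \hat t^k=a^3\bar s^k.
$$
From $\bar\xi^{k-1}=\lambda_0\xi^{k-1}+\bar\xi^k/a$ and $\bar s^{k-1}=\nu_0s^{k-1}+(q/a)\bar s^k$ we get
\begin{equation}\label{slow}
\hat\xi^k\le\bar\xi^{k-1},\qquad \bar\xi^k\le a^2\hat\xi^{k-1},\qquad \bar s^k\le\hat t^{k-1}.
\end{equation}

We claim that $(\hat\xi^{k-1},\hat t^{k-1})\to(\hat\xi^k,\hat t^k)$ is a step of size $h_k$ for every $k$. Note that $q^{-l}h_k\le h_{k+l}\le q^lh_k$. First,
$$
\Delta\hat\xi^k=\sum_l\nu_l\,q^{-l}\Delta\xi^{k+l}\in h_kK.
$$
Second, by \eqref{opt} and the concavity of $\phi_i$ and $A_i$,
$$
\Delta\hat\xi_i^k\le h_k\,\phi_i\Big(A_i(\bar s^k)-\sum_l\nu_l\xi_i^{k+l-1}\Big)\le h_k\,\phi_i\big(A_i(\hat t^{k-1})-\hat\xi_i^k\big),
$$
where we used $\sum_l\nu_l\xi^{k+l-1}\ge\bar\xi^{k-1}$ and \eqref{slow}. Third, by the convexity of $W/x$ and \eqref{slow},
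$$
\Delta\bar s^k\ge\frac{h_k}a\sum_l\lambda_l\frac{W(\xi_e^{k+l-1})}{X(\xi^{k+l})}\ge\frac{h_k}a\,\frac{W(\bar\xi_e^{k-1})}{X(\bar\xi^k)}\ge\frac{h_k}{a^3}\,\frac{W(\hat\xi_e^k)}{X(\hat\xi^{k-1})}.
$$
This proves the claim.

\step{3} We have $\hat\xi^M=\xi^{\rm out}/a$, and $\hat\xi^k\to\xi^{\rm in}/a$ as $k\to-\infty$. For $k\le-M$ we have $\Delta\hat\xi^{k-1}=\Delta\hat\xi^k/a$, so that
$$
\hat\xi^{-M}-\xi^{\rm in}/a=(a/\eta)\,\Delta\hat\xi^{-M}.
$$
Since $h_{-M}=h_*$ and $\zeta\ge(ah_*/\eta)R/x^0$, it follows that
$$
(\xi^{\rm in}/a,\ \hat t^{-M-1})\to(\hat\xi^{-M},\ \hat t^{-M}+\zeta)
$$
is a step of size $ah_*/\eta$. By \eqref{srange}, every $\hat t^k$ lies in $[a^4t^{\rm in},a^4t^{\rm out}+2\zeta]$. We may therefore precede this step by a step of size $0$ starting at time $a^4t^{\rm in}$. We follow it by the steps $k=-M+1,\dots,M$, delayed by $\zeta$, and raise the last time to $a^4t^{\rm out}+3\zeta$. \fin

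\pf{Proof of Theorem~\ref{t:main}} The proof has four steps. Step 1 defines a finite family of convex programs. Step 2 shows that their best value is at least $p^*/a$. Step 3 turns a feasible point into a process, and Step 4 makes the programs linear.

Choose $\eta$ so that $1/\eta$ is an integer between $25(1+\log R)/\eps$ and twice this number. Set
$$
L=\Big\lfloor\frac{\log D}{\log a}\Big\rfloor,\qquad J=2L+1,\qquad h_*=\frac{\eta^3x^0t_f}{8JDR}.
$$
Then $3J\zeta\le\eta t_f/D$. Let $M_0$ be the least integer such that $h_*q^{M_0}\ge Rx^0t_f$. We have
\begin{equation}\label{count}
J=O(1+\Lambda\log D),\qquad M_0=O\big(\Lambda^2\log(RD/\eps)\big).
\end{equation}

\step{1} For integers $0\le\alpha,\beta\le L$, define $p_\beta$ by $V_0+\gamma p_\beta=a^\beta V_0$. If $\gamma=0$, we use only $\beta=0$ and $p_0=0$. Define the frozen laws
$$
\phi_i^{\alpha\beta}(g)=a\,r_i(g,p_\beta,a^\alpha V_0).
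$$
A \emph{pattern} is a nonempty list of at most $J$ triples $(\alpha_j,\beta_j,M_j)$ with $0\le M_j\le M_0$. We attach to it the following program.

The unknowns are a vector $b\ge0$ with $\sum b_i\le\bar u$, and a chain of steps starting at $(0,0)$. The chain has one block for each triple. Block $j$ uses the laws $\phi^{\alpha_j\beta_j}$ and the sizes \eqref{sizes} with $M=M_j$. All its points $(\xi,t)$ must satisfy
\begin{equation}\label{window}
a^{\alpha_j}V_0\le V(t)\le a^{\alpha_j+6}V_0,\qquad V_0+\gamma\xi_e\le a^{\beta_j+1}V_0.
\end{equation}
The last point of the chain must satisfy $t\le a^5t_f$ and $X(\xi)\le Rx^0$, and we maximize its coordinate $\xi_e$. The feasible set is convex and compact. Let $U$ be $a$ times the best value over all patterns.

\step{2} We show that $U\ge p^*$. Take any process and set $b_i=f_i(t_f)$, so that $g_i\le A_i(t)-\xi_i$. The functions $V/V_0$ and $1+\gamma p/V_0$ are continuous and nondecreasing, with values in $[1,D]$. Cut $[0,t_f]$ at the first times at which they reach $a,a^2,\dots,a^L$. We obtain at most $J$ intervals $[T_{j-1},T_j]$. On each of them the two functions lie in $[a^{\alpha_j},a^{\alpha_j+1}]$ and $[a^{\beta_j},a^{\beta_j+1}]$ respectively, for some $\alpha_j,\beta_j\le L$.

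On the $j$-th interval, $p\ge p_{\beta_j}$ and Proposition~\ref{p:kin}(b) give $r_i(\cdot,p,V)\le\phi_i^{\alpha_j\beta_j}$. In the clock \eqref{clock}, this piece of the process therefore satisfies \eqref{curve}. Its exposure is at most $Rx^0t_f$, so Lemma~\ref{l:smooth} applies with some $M_j\le M_0$.

Delay the $j$-th chain by $3(j-1)\zeta$. The chains then fit together, and the times in block $j$ lie in $[a^4T_{j-1},\,a^4T_j+\eta t_f/D]$. Since $Ft_f\le DV_0$, at these times
$$
a^{\alpha_j}V_0\le V(t)\le(a^{\alpha_j+5}+\eta)V_0\le a^{\alpha_j+6}V_0.
$$
The second condition in \eqref{window} holds because $\xi\le\xi(T_j)$ in block $j$. The last point has $t\le a^5t_f$ and $\xi=\xi(t_f)/a$. The chain is thus feasible, with value $p(t_f)/a$.

\step{3} Take a feasible chain $(\xi^k,t^k)$ of value $U/a$. In view of Step 4, we assume only a weaker form of \eqref{step}, with $a\phi_i$ in place of $\phi_i$ and $a^{-2}W$ in place of $W$.

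On $[t^{k-1},t^k]$, let $\hat x$ be the exponential function that interpolates $X(\xi^{k-1})$ and $X(\xi^k)$, and let
$$
\hat v=\Delta\xi^k\Big/\int_{t^{k-1}}^{t^k}\hat x\,dt.
$$
On steps of size zero and after the last point, let $\hat v=0$ and keep $\hat x$ constant. Then $d\hat x/dt=\la w,\hat v\ra\hat x$, and $\hat\xi(t)=\int_0^t\hat v\hat x\,ds$ passes through the points of the chain. On a step of size $h>0$ with laws $\phi=\phi^{\alpha\beta}$, we have $\int\hat x\,dt\ge a^{-2}hW(\xi_e^k)$. Hence
\begin{equation}\label{vhat}
W(\xi_e^k)\hat v\in a^2K,\qquad W(\xi_e^k)\hat v_i\le a^3\phi_i\big(A_i(t^{k-1})-\xi_i^k\big).
\end{equation}

For $t\in[0,t_f]$ define
$$
u_i(t)=\mathbf 1_{[0,b_i]}(t),\qquad v(t)=a^{-16}\,\hat v(a^5t),
$$
and put $\kappa=a^{-21}$. The solution of \eqref{ode} satisfies $x(t)/x^0=(\hat x(a^5t)/x^0)^\kappa$. Since $x^0\le\hat x\le Rx^0$, the ratio $x(t)/\hat x(a^5t)$ lies in $[R^{\kappa-1},1]$. Therefore
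\begin{equation}\label{comp}
\kappa R^{\kappa-1}\,\hat\xi(a^5t)\le\xi(t)\le\kappa\,\hat\xi(a^5t).
\end{equation}

We check \eqref{adm}. Let $a^5t$ lie in step $k$. Since $A_i(t)\ge a^{-5}A_i(a^5t)$, inequality \eqref{comp} gives
$$
g_i(t)\ge a^{-5}\big(A_i(t^{k-1})-\xi_i^k\big)\ge0,\qquad p(t)\le\xi_e^k.
$$
Where $v=0$ there is nothing more to prove. Otherwise, \eqref{window} gives $a^{\alpha-5}V_0\le V(t)\le a^{\alpha+6}V_0$. Items (c), (b) and (a) of Proposition~\ref{p:kin}, followed by \eqref{vhat}, yield
$$
r_i(g_i,p,V)\ge a^{-8}\phi_i(g_i)\ge a^{-13}\phi_i\big(A_i(t^{k-1})-\xi_i^k\big)\ge W(p)v_i.
$$
Also $W(p)v\in K$ by \eqref{vhat}. Thus $(u,v)$ is a process. By \eqref{comp} and $1-\kappa\le21\eta$,
$$
p(t_f)\ge a^{-22}R^{-21\eta}\,U\ge\big(1-22\eta(1+\log R)\big)U\ge(1-\eps)U.
$$
The function $v$ has at most $J(2M_0+2)+1$ pieces. Together with \eqref{count}, this proves (i).

\step{4} Under the assumptions of (ii), each frozen law has the form $\phi(g)=cg/(k+g)$ with rational $c$ and $k$. Replace it by the minimum of the constant $c$ and of its tangent lines at $0$ and at the points $k\eta a^l$, $l\ge0$, up to the first one beyond $k/\eta$. This minimum is at least $\phi$, by concavity. It is at most $a\phi$: use the tangent at $0$ on $[0,k\eta]$, the constant on $[k/\eta,\infty)$, and elsewhere the tangent at the nearest node to the left.

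We treat $W(p)/x$ in the same way. If $W$ is not constant, bisection gives rational nodes $0=\pi_0<\dots<\pi_{l_0}$ of polynomial length such that $W(\pi_{l+1})\le aW(\pi_l)$, $W(\pi_{l_0})\ge R$ and $l_0=O(\eta^{-1}\log R)$. We add the constraint $\xi_e\le\pi_{l_0}$, which the chains of Step 2 satisfy. If $W\equiv1$, we use the single node $0$ and add no constraint. Take also the nodes $a^jx^0$, $j\ge0$, up to the first one beyond $Rx^0$. Replace $W(p)/x$ by the maximum of its tangent planes at all pairs of nodes. This maximum is at most $W(p)/x$, by convexity. It is at least $a^{-2}W(p)/x$ on the feasible range: round $p$ down and $x$ up to nodes, and note that the tangent plane there is nondecreasing in $p$ and decreasing in $x$.

The programs are now linear, of the stated size. The chains of Step 2 remain feasible, and every feasible chain satisfies the assumption of Step 3. An optimal chain thus determines the required process through the formulas of Step 3. There are at most $J\big((L+1)^2(M_0+1)\big)^J$ patterns, which proves (ii). If $D=1$, then $L=0$, $J=1$, and there are $M_0+1$ patterns. Since linear programs can be solved in polynomial time \cite{schrijver}, (iii) follows. \fin

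\section{Limits of efficient computation}\label{s:hard}

In this section $W\equiv1$ and all $\rho_i$ are Michaelis--Menten laws. We describe networks by linear equations and inequalities between bounded nonnegative fluxes. Slack fluxes put them in the form of Section~\ref{s:model}.

\subsection{Single-input case}

\begin{theorem}\label{t:single}
Let $m=1$.
\begin{itemize}
\item[(i)] There are fixed kinetic and operating constants for which it is $\mathsf{NP}$-hard, given the network, to distinguish whether the optimal value of the feeding problem is $0$ or at least $1/25$.
\item[(ii)] Unless $\mathsf P=\mathsf{NP}$, the value $p^*$ of the joint problem cannot be computed with relative error $\eps$ in time polynomial in the length of the data and in $\log(1/\eps)$. This holds even for $F=\gamma=0$ and $w=0$.
\end{itemize}
\end{theorem}

Item (i) concerns the single-input problem of \cite{gp} with the complete linear program, and it holds whether or not the budget must be spent. Its instances satisfy \eqref{RD} with $R=8$ and $D=3$. On the same instances, Theorem~\ref{t:main} therefore solves the joint problem to any fixed accuracy in polynomial time. Item (ii) shows that $1/\eps$ cannot be replaced by $\log(1/\eps)$ in Theorem~\ref{t:main}(iii).

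Both items use one network, a variant of the construction in \cite{sc}. Take a 3-SAT formula in variables numbered $2,\dots,d$. Variable $1$ does not occur. The fluxes $y,o,s_1,\dots,s_d,z$ lie in $[0,1]$, and $y$ is the uptake. Write $y_1=y$ and $y_{l+1}=2s_l$. Give the positive literal of variable $l$ the value $y_l-s_l$, and its negative literal the value $o-y_l-s_l$. We require that these values be nonnegative for $l=1,\dots,d$, and that, for every clause,
$$
z\le2^d\times(\text{sum of the values of its literals}).
$$
Define
$$
\Phi=o+\sum_{l=1}^d8^{-l}s_l,\qquad \delta_l=\min(y_l,o-y_l)-s_l,\qquad \delta=(1-o)+\sum_{l=1}^d8^{-l}\delta_l.
$$
For each $y\in[0,1]$, exactly one feasible $(o,s)$ has $\delta=0$. We call it \emph{canonical}, and denote its value of $\Phi$ by $\Phi^*(y)$. The canonical $s_l$ is $2^{l-1}$-Lipschitz in $y$. Hence $\Phi^*$ is $\frac16$-Lipschitz, and $1\le\Phi^*\le2$.

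\begin{lemma}\label{l:sat}
Every feasible flux satisfies $\Phi\le\Phi^*(y)-\frac23\delta$. If the formula is unsatisfiable, it also satisfies $z\le3\cdot16^d\delta$. If the formula is satisfiable, there is $y^*\in(0,\frac12)$ such that the canonical point allows $z=1$ for $y=y^*$, and allows $z=\frac12$ for $|y-y^*|\le4^{-d}/2$.
\end{lemma}

\pf{Proof} Let $c_l$ be $\min(y_l,o-y_l)$ minus its canonical value for the same $y$. Then $s_l$ differs from its canonical value by $c_l-\delta_l$. Hence $|c_1|\le1-o$ and $|c_{l+1}|\le(1-o)+2(|c_l|+\delta_l)$. The sum $E=\sum8^{-l}|c_l|$ therefore satisfies $E\le(E+\delta)/4$, that is, $E\le\delta/3$. Thus $\Phi-\Phi^*\le E-\delta\le-\frac23\delta$.

Declare variable $l$ true if $y_l>o-y_l$. A false literal of this variable then has value $\delta_l\le8^d\delta$. If the formula is unsatisfiable, some clause has only false literals, which gives the second claim.

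Given a satisfying assignment, make variable $1$ false. Set $y_{d+1}=\frac12$. Going backwards, set $y_l=1-y_{l+1}/2$ if variable $l$ is true, and $y_l=y_{l+1}/2$ otherwise. This defines a canonical point, with $y^*=y_1\in(0,\frac12)$. The true literal of variable $l$ has value $1-y_{l+1}$, a positive multiple of $2^{-d}$. Along canonical points this value is $2^d$-Lipschitz in $y$, which gives the last claim. \fin

\pf{Proof of Theorem~\ref{t:single}} In both parts $\rho(G)=G/(k+G)$ with $k=1/100$, $V_0=F_1=t_f=1$ and $g^0=0$.

\smallskip\underline{The feeding problem.} Let the growth rate be $\Phi$ and the ethanol flux be $z$. Take $F=\gamma=1$, $x^0=1/10$ and $\bar u=1/2$. By Lemma~\ref{l:sat}, the cell always selects the canonical point. If the formula is unsatisfiable, no ethanol is produced.

Suppose that it is satisfiable. On $[0,\frac12]$ we have $x\le\ee/10<0.28$ and $p\le0.14$. The uptake equals $y^*$ exactly when
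$$
g=\bar g:=\frac{kV\chi}{1-\chi},\qquad\text{where}\quad \chi=y^*(1+p/V)\le0.57.
$$
In particular $\bar g\le0.02$. With $u=1$ we have $\dot g\ge0.72$, so this level is reached before time $0.03$. We hold it until time $\frac12$ by choosing $u=y^*x+d\bar g/dt$. On this arc $z=1$ and $p\le xt$, so
$$
\frac d{dt}\frac pV=\frac{xV-p}{V^2}\in[0,0.28].
$$
It follows that $0\le d\bar g/dt\le0.03$, and so $u\in[0,1]$. The ethanol produced is at least $0.47x^0>1/25$. The rest of the budget can be spent on $[\frac12,1]$. This proves (i).

\smallskip\underline{High accuracy.} Take $w=0$, $F=\gamma=0$, $x^0=1/200$ and $\bar u=1$. Let the ethanol flux be $y+\Phi+\theta z$, and let $p^*_\theta\le1$ be the optimal value. We compare $\theta=0$ with $\theta=\theta_1:=16^{-d}/5$. If the formula is unsatisfiable, Lemma~\ref{l:sat} shows that in both cases the largest ethanol flux for the uptake $y$ is $y+\Phi^*(y)$. Hence $p^*_{\theta_1}=p^*_0$.

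Let $\bar y(t)$ be the uptake obtained when $u\equiv1$ and the uptake bound is always attained. For any process, put $I=\int_0^1(\bar y-y)^+dt$. Its substrate exceeds that of the former trajectory by at most $x^0I$. Since $\rho$ is $100$-Lipschitz, $(y-\bar y)^+\le I/2$ almost everywhere. The slopes of $y+\Phi^*(y)$ lie in $[\frac56,\frac76]$, and $\frac76\cdot\frac12<\frac56$. Hence the uptake $\bar y$, with canonical fluxes, is optimal for $\theta=0$.

The function $\bar y$ is $100$-Lipschitz and goes from $0$ to more than $0.9$. If the formula is satisfiable, it therefore spends a time at least $4^{-d}/200$ in $[y^*,y^*+4^{-d}/2]$, where $z=\frac12$ is allowed. So $p^*_{\theta_1}-p^*_0\ge2^{-O(d)}$. Computing both values to $O(d)$ binary digits decides satisfiability, which proves (ii). \fin

\subsection{Multi-input case}

\begin{theorem}\label{t:multi}
Consider the joint problem with $F=0$ and with $m$ part of the input. Assume $\mathsf P\ne\mathsf{NP}$.
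\begin{itemize}
\item[(i)] If the $\gamma_i$ are arbitrary, then $p^*$ cannot be computed with relative error $\eps$ in time polynomial in the length of the data and in $1/\eps$, even for $R=8$.
\item[(ii)] If $\gamma=0$, but each $r_i$ may be multiplied by repression factors $(1+g_j/(kV))^{-1}$ for an arbitrary set of other substrates $j$, then $p^*$ cannot be approximated within any constant factor in polynomial time.
\end{itemize}
\end{theorem}

By (i), the running time in Theorem~\ref{t:main}(ii) cannot be made polynomial in the data, $\log D$ and $1/\eps$ together. The factors in (ii) have the form used in \cite{gp} for the preferred substrate.

We use two known facts about the independence number $\alpha$ of a graph. It is $\mathsf{NP}$-hard to approximate $\alpha$ within any constant factor, see \cite{zuck}. Moreover, by the Motzkin--Straus theorem \cite{ms}, nonnegative weights $Z_j$ on the vertices satisfy
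\begin{equation}\label{ms}
\sum_jZ_j^2+2\sum_{i<j,\ i\sim j}Z_iZ_j\ge\frac1\alpha\Big(\sum_jZ_j\Big)^2,
\end{equation}
where $i\sim j$ denotes adjacency.

\pf{Proof of Theorem~\ref{t:multi}} Steps 1 to 3 prove (i), by using inhibition to force an order on the reactions. Step 4 proves (ii).

\step{1} Take a graph on $\{1,\dots,d\}$ and an integer $B\ge2d$. Let $V_0=x^0=1$, $t_f=2$ and $\bar u=0$. The network has fluxes $z_1,\dots,z_{d+1}\ge0$ with sum at most $1$. The growth rate is $\sum_{j\le d}z_j$, so that $1\le x<8$. The ethanol flux is $\sum_{j\le d+1}B^{3j}z_j$. To each vertex $j$ we attach two substrates, each with initial amount $20$.

The first has uptake $z_j+\frac12\sum_{i<j,\,i\sim j}z_i$, the law $2G/(20+G)$ and no inhibition. The amount $c_j$ consumed is at most $x-1<7$. Its uptake bound is therefore
$$
1-\frac{c_j}{40-c_j}\in\Big[1-\frac{c_j}{33},\ 1-\frac{c_j}{40}\Big].
$$
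The second has uptake $z_j$, the law $4G/(1+G)$ and the inhibition coefficient $B^{-3j-1}$. Its uptake bound exceeds $1$ while $p\le B^{3j+1}$, and is at most $4/B$ once $p\ge B^{3j+2}$.

Put $\Pi=p^*/B^{3d+3}$. We claim that, with an absolute constant in the $O$,
\begin{equation}\label{gap}
\frac1{1280\,\alpha}-O(d/B)\le\ee-\Pi\le\frac\ee{9\alpha}.
\end{equation}
Take $B=C'd^2$ and $\eps=1/(C'd)$, with $C'$ a large constant. The data then have polynomial length, and an approximation of $p^*$ with relative error $\eps$ determines $\alpha$ within a constant factor. So \eqref{gap} implies (i).

\step{2} Go through the vertices of a maximum independent set in increasing order. For each of them, use $z_j=1-1/(10\alpha)$ alone, until its extent is $(\ee-1)/\alpha$. During this stage $c_j\le(\ee-1)/\alpha$ and $p\le2B^{3j}$, and the substrates of other vertices have uptake at most $\frac12$. All bounds are thus respected. The biomass reaches $\ee$ by time $1+1/(9\alpha)$. Using $z_{d+1}=1$ from then on gives the right inequality in \eqref{gap}.

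\step{3} Take any process. Let $T_0=0$. For $1\le j\le d$, let $T_j$ be the first time at which $p=B^{3j+2}$, or $T_j=2$ if there is none. For $j\le d+1$, the extent of $z_j$ before $T_{j-1}$ is at most $1/B$, because of the ethanol it produces. For $j\le d$, its extent after $T_j$ is at most $64/B$, because of inhibition.

Let $Z_j$ be the extent of $z_j$ on $[T_{j-1},T_j]$, and let $Y=x(T_d)$. Then $\sum_{j\le d}Z_j=Y-1+O(d/B)$. Since $\log Y=\int_0^{T_d}\sum_{j\le d}z_j\,dt$ and $x\ge1$,
$$
T_d-\log Y\ge\sum_{j\le d}\int_{T_{j-1}}^{T_j}(1-z_j)\,dt-O(d/B).
$$
Now $1-z_j\ge c_j/40\ge c_jz_jx/320$. Therefore, by \eqref{ms}, the sum on the right is at least
$$
\frac1{320}\sum_{j\le d}\Big(\frac{Z_j^2}2+\frac{Z_j}2\sum_{i<j,\ i\sim j}Z_i\Big)\ge\frac{(\sum_jZ_j)^2}{1280\,\alpha}.
$$
After $T_d$ the biomass is at most $Y+O(d/B)$, and the extent of $z_{d+1}$ equals $p/B^{3d+3}$ up to $O(1/B)$. Hence
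$$
\frac{p(2)}{B^{3d+3}}\le Y(2-T_d)+O(d/B)\le Y(2-\log Y)-\frac{(Y-1)^2}{1280\,\alpha}+O(d/B).
$$
The function $Y(2-\log Y)$ never exceeds $\ee$, and it is below $\ee-\frac1{10}$ for $Y\le2$. This gives the left inequality in \eqref{gap}.

\step{4} Take a graph with $m$ vertices and one substrate for each vertex. Let $w=0$, $0\le v_i\le1$, $v_e=\sum_iv_i$, $V_0=x^0=t_f=1$, $F_i=3$, $g_i^0=0$, $\bar u=m$, and
$$
r_i=\frac{g_i}{1+g_i}\prod_{j\sim i}\frac1{1+m^2g_j}.
$$
If $r_i>1/m$, then $g_i>1/m$ and $g_j<1/m$ for all $j\sim i$. At each time such vertices form an independent set, so $p^*\le\alpha+1\le2\alpha$. Conversely, feed only the vertices of a maximum independent set, at full rate. For these vertices $g_i\ge2t$, so $r_i\ge\frac12$ on $[\frac12,1]$. Thus $p^*\ge\alpha/4$, and (ii) follows. \fin

\section{Conclusions}\label{s:concl}

For the joint problem, Theorem~\ref{t:main} provides the reduction to finite dimension sought in \cite{gp}, up to any prescribed error. It applies to a whole network and requires no enumeration of the regions of the linear program or of elementary flux modes. For the models considered here, it turns a maximal theoretical production of the kind estimated in \cite{sjcb} into a certified quantity. With $W\equiv1$, the number $U$ also bounds the value of the feeding problem, with or without a preferred substrate, because every trajectory of that problem satisfies \eqref{adm}. By Theorem~\ref{t:single}, no comparable guarantee is possible for the feeding problem itself over all networks, unless $\mathsf P=\mathsf{NP}$.

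The results have the following limits. Exact convexity is proved only at constant volume and with a common inhibition factor. The positive results use $0\in K$, which excludes a compulsory maintenance flux, and they concern a single species. Theorem~\ref{t:multi} needs many substrates, so it does not settle the case of one repressed sugar. We have not optimized the exponents in the number of stages, and they are far from the two stages found to be nearly optimal in the examples of \cite{sjcb}. It would be useful to know which properties of real networks explain this difference.

\end{document}
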